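# A short proof of the convergence rates for the sparse conditional Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Li (2011) estimate a sparse regression matrix and a sparse concentration matrix by one penalized likelihood, and report a separate convergence rate for each as the dimensions diverge. We derive these rates from three applications of one strong convexity inequality. The estimate is compared with the graphical Lasso computed from the unobserved errors, and rotation invariance bounds the score at that point. The number of markers may exceed the sample size. Our bound for the concentration matrix has a second-order term, which is negligible in the usual regime and which we show cannot be dropped in general. A sparsistency criterion follows from the same Gaussian bounds.

*Key words:* eQTL, Gaussian graphical model, Lasso, rate of convergence, rotation invariance, sparsistency.

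## 1. Introduction

Two genes that respond to the same genetic variant can have correlated expression levels although neither acts on the other. A gene network estimated from expression quantitative trait locus (eQTL) data should therefore be adjusted for the genotypes. The sparse conditional Gaussian graphical model (*cGGM*) of Yin and Li (2011) does this by regressing $p$ expression levels on $q$ markers and reading the network from the concentration matrix of the errors. Both matrices are estimated by one penalized likelihood, as in Rothman, Levina and Zhu (2010). The main theoretical result of Yin and Li gives squared errors of order $(p+s)\log p/n$ for the concentration matrix and $k\log(pq)/n$ for the regression matrix. Here $s$ counts the nonzero off-diagonal entries of the first matrix and $k$ the nonzero entries of the second.

Without covariates, the first rate is proved by expanding the likelihood on the boundary of a neighborhood of the truth [Rothman et al. (2008), Lam and Fan (2009)]. With covariates, the objective function is not jointly convex. Lin et al. (2016) analyze it by controlling all iterates of an alternating algorithm uniformly. Chen and Gu (2016) analyze a hard thresholding algorithm that uses a fresh subsample at each step, and bound both errors by the larger of the two rates. Other work changes the estimator, either by proceeding in two stages [Cai et al. (2013)] or by penalizing a parameter in which the likelihood is convex [Yuan and Zhang (2012), Zhao and Feng (2026)].

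The obstacle to separate rates is the interaction of the two estimates. A comparison with the true parameter bounds only the sum of their errors. Moreover, the score for the regression matrix is a product of the noise and an estimated concentration matrix that depends on the same noise.

In this paper we deal with both points by changing the point of comparison to the graphical Lasso estimate based on the true errors. This matrix already minimizes the objective function at the true regression matrix, so its own error does not enter the comparison. It is also unchanged when the sample of errors is rotated, so the score can be bounded as if it were nonrandom. No Taylor remainder, iteration or sample splitting is needed. The use of symmetry resembles Kakwani's (1967) proof that seemingly unrelated regression estimates are unbiased. The treatment of the penalty is the standard one [Bickel, Ritov and Tsybakov (2009), Negahban et al. (2012)], and side constraints are a familiar device in nonconvex problems [Loh and Wainwright (2015)].

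We work from the results as described in Section 3 of Yin and Li (2011). Their formal statements and proofs are in a supplement that was not available to us, so we state our own regularity conditions, modeled on those of Lam and Fan (2009). Read without qualification, the rate for the concentration matrix and the sparsistency of the unweighted Lasso can both fail. We state the qualifications we use and show by examples that they cannot simply be omitted.

Section 2 sets out the model and conditions, Section 3 states the theorems, and Section 4 gives the examples. A short discussion follows. The proofs are in the Appendix, where Sections A.1 and A.2 contain the entire proof of the rates.

## 2. The sparse *cGGM* and regularity conditions

### 2.1. The model and the penalized likelihood

We observe
$$
y_i=\Gamma_0x_i+\xi_i,\qquad i=1,\ldots,n,
$$
where $x_i\in\mathbb R^q$ and the $\xi_i$ are independent $\mathcal N_p(0,\Sigma_0)$ vectors. Put $\Theta_0=\Sigma_0^{-1}$. Let $X$ have rows $x_i'$ and let $C_X=X'X/n$. We regard $X$ as fixed; random designs are handled by conditioning.

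For $\Theta$ symmetric and positive definite, the penalized negative log-likelihood is
$$
\operatorname{pl}(\Theta,\Gamma)=-\log\det\Theta+\operatorname{tr}(S_\Gamma\Theta)+P(\Theta)+Q(\Gamma),
$$
where
$$
S_\Gamma=\frac1n\sum_{i=1}^n(y_i-\Gamma x_i)(y_i-\Gamma x_i)',\qquad
P(\Theta)=\sum_{i,j}\rho_{ij}|\theta_{ij}|,\qquad
Q(\Gamma)=\sum_{i,j}\lambda_{ij}|\gamma_{ij}|.
$$
The weights $\rho_{ij}=\rho_{ji}$ and $\lambda_{ij}$ are nonnegative, and nonrandom unless stated otherwise. An infinite weight forces the entry to be zero. The Lasso estimate of Yin and Li has $\rho_{ij}=\rho$ and $\lambda_{ij}=\lambda$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. The trace inner product is $\langle\cdot,\cdot\rangle$. For a $p\times q$ matrix $B$, let $\|B\|_X^2=\operatorname{tr}(BC_XB')$.

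### 2.2. Regularity conditions

All dimensions and parameters may depend on $n$, and $p\to\infty$. Let $J$ and $K$ be the supports of $\Theta_0$ and $\Gamma_0$, with $|J|=p+s$ and $|K|=k\ge1$. Define
$$
\delta=\sqrt{\frac{\log p}{n}},\qquad
\epsilon=\sqrt{\frac{\log(pq)}{n}},\qquad
a=\delta\sqrt{p+s},\qquad
b=\epsilon\sqrt k .
$$
Fix a constant $\tau\ge1$ and put $\kappa=12\tau^2$.

**(C1)** The eigenvalues of $\Sigma_0$ lie in $[1/\tau,\tau]$, and the diagonal entries of $C_X$ are at most $\tau$.

**(C2)** For all $v\in\mathbb R^q$, $\ \|v\|\le\tau(\|Xv\|/\sqrt n+\epsilon\|v\|_1)$.

**(C3)** Outside $J$, $\rho_{ij}\ge\kappa\delta$, and outside $K$, $\lambda_{ij}\ge3\kappa\epsilon$. Also $\sum_J\rho_{ij}^2=O(a^2)$ and $\sum_K\lambda_{ij}^2=O(b^2)$.

**(C4)** $a+b\to0$.

Condition (C2) holds if the eigenvalues of $C_X$ are at least $\tau^{-2}$. It is a restricted eigenvalue condition, and for suitable $\tau$ it also holds with high probability for well-conditioned Gaussian designs with $q\gg n$ [Raskutti, Wainwright and Yu (2010)].

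For the Lasso, (C3) is the usual choice $\rho\asymp\delta$ and $\lambda\asymp\epsilon$ with large enough constants. If the diagonal of $\Theta$ is unpenalized, it allows $\rho^2$ to be as large as $O\{(1+p/(s+1))\delta^2\}$, as in Lam and Fan (2009).

Condition (C4) is weaker than the growth conditions of Yin and Li, namely $(p+s)(\log p)^{l}=O(n)$ and $k\{\log(pq)\}^{l}=O(n)$ for some $l>1$. It implies $p/n\to0$.

## 3. Theoretical properties

### 3.1. Rates of convergence

**Theorem 1.** *Under (C1)–(C4) there is a constant $M$ such that, with probability tending to one, $\operatorname{pl}$ has a local minimizer $(\hat\Theta,\hat\Gamma)$ with*
$$
\|\hat\Gamma-\Gamma_0\|_F+\|\hat\Gamma-\Gamma_0\|_X\le Mb,\qquad
\|\hat\Theta-\Theta_0\|_F\le M(a+b^2).
$$
*In particular,*
$$
\|\hat\Gamma-\Gamma_0\|_F^2=O_P\Big\{\frac{k\log(pq)}n\Big\},
$$
*and, whenever $b^2=O(a)$,*
$$
\|\hat\Theta-\Theta_0\|_F^2=O_P\Big\{\frac{(p+s)\log p}{n}\Big\}.
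$$

These are the two rates of Yin and Li. The rate for $\hat\Gamma$ needs no relation between $a$ and $b$. The condition $b^2=O(a)$ says that
$$
k\log(pq)=O\big(\sqrt{n(p+s)\log p}\,\big).
$$
It holds, for example, when the average number of markers acting on a gene is bounded and $q$ is at most a power of $p$.

**Remark 1.** The weights may also be computed from the data, provided (C3) holds with fixed constants with probability tending to one. The first display of Theorem 1 then holds with $b+a\sqrt{p/n}$ in place of $b$. This leaves the rates unchanged when $p=O(k)$.

### 3.2. Sparsistency

The next result has the form of Theorem 2 of Lam and Fan (2009): a zero is recovered when its penalty dominates the estimation error in spectral norm.

**Theorem 2.** *Assume (C1) and (C4), and let $\eta\to0$. There is a constant $M'$, depending only on $\tau$, with the following property. Suppose that, with probability tending to one, $(\hat\Theta,\hat\Gamma)$ is a local minimizer satisfying*
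$$
\|\hat\Theta-\Theta_0\|\le\eta,\qquad \|X(\hat\Gamma-\Gamma_0)'\|/\sqrt n\le\eta,
$$
*and the possibly random weights satisfy*
$$
\min_{(i,j)\notin J}\rho_{ij}\ge M'(\delta+\eta),\qquad
\min_{(i,j)\notin K}\lambda_{ij}\ge M'(\epsilon+\eta).
$$
*Then, with probability tending to one, $\hat\Theta$ vanishes outside $J$ and $\hat\Gamma$ vanishes outside $K$.*

For the estimates of Theorem 1 and Remark 1, $\eta$ can be taken to be a multiple of $a+b$. Consider the adaptive Lasso [Zou (2006)], with $\rho_{ij}=\delta|\check\theta_{ij}|^{-\nu}$ and $\lambda_{ij}=\epsilon|\check\gamma_{ij}|^{-\nu}$ for some $\nu>0$. Suppose that the nonzero parameters are bounded away from zero, and that the pilot estimates $\check\Theta,\check\Gamma$ have entrywise error at most $h$ with probability tending to one. If $h^\nu(a+b)=o(\delta)$, then (C3) and the weight conditions of Theorem 2 both hold, so this estimate is sparsistent.

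With equal weights, the shrinkage bias is of the same order as the penalty, and the criterion is not informative. Model 3 below shows that sparsistency can then fail.

## 4. Three counterexamples

In each of the following models $\Sigma_0=I$, and the Lasso penalty is used with $\rho\asymp\delta$ and $\lambda\asymp\epsilon$. All three satisfy (C1), (C2) and the growth conditions of Yin and Li.

- *Model 1:* $p=q=\lfloor n^{0.7}\rfloor$ and $C_X=I$. The first $m=\lfloor n^{0.25}\rfloor$ rows of $\Gamma_0$ consist of ones, and the other rows are zero.
- *Model 2:* $p=q=\lfloor n^{1/3}\rfloor$, $C_X=I$, $k=1$ and $\lambda=\epsilon$.
- *Model 3:* $p=q=\lfloor n^{1/3}\rfloor$, and $C_X$ is the identity except for the value $0.6$ in positions $(1,3)$, $(2,3)$ and their transposes. The matrix $\Gamma_0$ has ones in positions $(1,1)$ and $(1,2)$ and is zero elsewhere.

**Proposition 1.** *Consider sequences of local minimizers with $\|\hat\Theta-\Theta_0\|_F=O_P(a)$ and $\|\hat\Gamma-\Gamma_0\|_F=o_P(1)$.*

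1. *In Model 1 there is no such sequence.*
2. *In Model 2 every such sequence has $\|\hat\Gamma-\Gamma_0\|_F/b\to\infty$ in probability.*
3. *In Model 3, for every such sequence, the probability that $\hat\Gamma$ vanishes outside $K$ tends to zero.*

Thus the term $b^2$ cannot be deleted from Theorem 1, the constant in the lower bound for $\lambda$ cannot be arbitrary, and sparsistency does not follow from (C1)–(C4) alone. Model 3 adapts the standard violation of the irrepresentable condition [Zhao and Yu (2006)].

## 5. Conclusions and discussion

We have obtained the rates for the sparse *cGGM* by comparing it with the graphical Lasso estimate $\tilde\Theta$ that one would use if the genetic effects were known. The proof also gives
$$
\|\hat\Theta-\tilde\Theta\|_F=O_P\big(b\sqrt{p/n}+b^2\big).
$$
When $b^2=o(a)$, the cost of estimating the genetic effects is therefore $o_P(a)$.

The results concern a local minimizer and do not guarantee that coordinate descent finds it. We have not revisited the limit distributions for fixed $p$ and $q$. The rotation argument uses the normality assumed in the model, and it would be of interest to find an equally short argument for sub-Gaussian errors.

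## Appendix: Proofs

Let $E$ be the $n\times p$ matrix with rows $\xi_i'$, and put $S=E'E/n$ and $U=E'X/n$. For $\Gamma=\Gamma_0+B$,
$$
S_\Gamma-S=BC_XB'-UB'-BU'. \tag{1}
$$

### A.1. Gaussian bounds

We use the following textbook facts. See Wainwright (2019, Chapters 2 and 5) and, for the last, Ball (1997, Lemma 2.2).

- For $0<t<1$, $\Pr(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$.
- An $R$-Lipschitz function of a standard normal vector exceeds its mean by more than $Rt$ with probability at most $e^{-t^2/2}$.
- The largest absolute value of $q$ centered normal variables with variances at most $\sigma^2$ has mean at most $\sigma\sqrt{2\log(2q)}$.
- There is a set $\mathcal U$ of at most $5^p$ unit vectors with $\|z\|\le2\max_{u\in\mathcal U}u'z$ for all $z\in\mathbb R^p$.
- If $u$ is uniform on the unit sphere of $\mathbb R^n$, then $\Pr(|u_1|>t)\le2e^{-nt^2/2}$.

**Lemma 1.** *Assume (C1) and (C4). Let $H$ be a symmetric $p\times p$ matrix that is a measurable function of $S$, with $\|H\|\le2\tau$. With probability tending to one:*

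(i) $\|S-\Sigma_0\|_\infty\le\kappa\delta$;

(ii) $\|E\|\le3\sqrt{\tau n}$, *and* $\|UB'\|_F\le\kappa\big(\sqrt{p/n}\,\|B\|_X+\epsilon\|B\|_1\big)$ *for all* $B$;

(iii) $\|HU\|_\infty\le\kappa\epsilon$.

*Proof.* (i) Let $e_i$ denote the coordinate vectors. For $v=e_i\pm e_j$, the variable $v'Sv$ is distributed as $(v'\Sigma_0v)\chi_n^2/n$. With probability at least $1-4p^{-9/8}$, all these variables have relative error at most $5\delta$. Polarization gives $\|S-\Sigma_0\|_\infty\le5\tau\delta$.

(ii) Write $E=G\Sigma_0^{1/2}$, where $G$ has independent standard normal entries. Let $T\subset\mathbb R^n$ lie in the centered ball of radius $R$, and put $w=\mathbb E\sup_{z\in T}g'z$ for $g\sim\mathcal N(0,I_n)$. Apply Gaussian concentration to $\sup_{z\in T}z'Gu$ for each $u\in\mathcal U$. With probability at least $1-5^pe^{-2p}\to1$,
$$
\sup_{z\in T}\|G'z\|\le2w+4R\sqrt p .
$$
This is a crude form of the inequality of Chevet (1978). Taking $T$ to be the unit ball gives $\|G\|\le3\sqrt n$ for large $n$. Next take
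$$
T=\{Xv/n:\ \sqrt p\,\|Xv\|/n+\epsilon\|v\|_1\le1\}.
$$
Here we may use $R=p^{-1/2}$, and $w\le\mathbb E\|X'g\|_\infty/(n\epsilon)\le\sqrt{2\tau}$. By homogeneity,
$$
\|Uv\|\le7\tau\big(\sqrt p\,\|Xv\|/n+\epsilon\|v\|_1\big)\qquad\text{for all }v.
$$
Apply this to the rows of $B$ and use Minkowski's inequality.

(iii) For any orthogonal $n\times n$ matrix $O$, the matrix $OE$ has the same law as $E$ and gives the same $S$. Hence each vector $EHe_i$ has a rotation invariant law. By the bound for the sphere with $t=2\epsilon$, with probability at least $1-2/(pq)$,
$$
|(HU)_{ij}|=\frac{|(EHe_i)'Xe_j|}{n}\le\frac{2\epsilon\,\|EHe_i\|\,\|Xe_j\|}{n}\qquad\text{for all }i,j.
$$
By (ii) and (C1), the right-hand side is at most $12\tau^2\epsilon$. ∎

### A.2. Proof of Theorem 1

The triangle inequality and (C3) give
$$
P(\Theta_0)-P(\Theta_0+\Delta)+\kappa\delta\|\Delta\|_1\le\sum_J(\rho_{ij}+\kappa\delta)|\Delta_{ij}|,
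$$
and likewise for $Q$. By the Cauchy–Schwarz inequality there is thus a constant $L$ such that, for all $\Delta$ and $B$,
$$
\begin{aligned}
P(\Theta_0)-P(\Theta_0+\Delta)&\le La\|\Delta\|_F-\kappa\delta\|\Delta\|_1,\\
Q(\Gamma_0)-Q(\Gamma_0+B)&\le Lb\|B\|_F-3\kappa\epsilon\|B\|_1 .
\end{aligned}\tag{2}
$$

Put $r=\sqrt{a+b}$. Let $(\hat\Theta,\hat\Gamma)$ minimize $\operatorname{pl}$ over the compact set
$$
\|\Theta-\Theta_0\|_F\le r,\qquad\|\Gamma-\Gamma_0\|_F\le r,
$$
and let $\tilde\Theta$ minimize $f(\Theta)=\operatorname{pl}(\Theta,\Gamma_0)$ over the first of these balls. For large $n$, the matrices in that ball have eigenvalues in $[1/(2\tau),2\tau]$. The Hessian $\Theta^{-1}\otimes\Theta^{-1}$ of $-\log\det\Theta$ is then at least $2cI$, where $c=1/(8\tau^2)$. So $f$ is strongly convex on the ball, and there
$$
f(\Theta)-f(\tilde\Theta)\ge c\|\Theta-\tilde\Theta\|_F^2. \tag{3}
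$$
The unique minimizer $\tilde\Theta$ depends on the errors only through $S$. We may therefore work on the event of Lemma 1 with $H=\tilde\Theta$. Write
$$
\Delta=\tilde\Theta-\Theta_0,\qquad D=\hat\Theta-\tilde\Theta,\qquad B=\hat\Gamma-\Gamma_0,
$$
and note that
$$
\operatorname{pl}(\Theta,\Gamma)=f(\Theta)+\langle\Theta,S_\Gamma-S\rangle+Q(\Gamma)-Q(\Gamma_0). \tag{4}
$$

*Step 1: compare $\tilde\Theta$ with $\Theta_0$.* By (3), the concavity of $\log\det$, Lemma 1(i) and (2),
$$
c\|\Delta\|_F^2\le f(\Theta_0)-f(\tilde\Theta)\le\langle\Sigma_0-S,\Delta\rangle+P(\Theta_0)-P(\tilde\Theta)\le La\|\Delta\|_F .
$$
Hence $\|\Delta\|_F=O(a)$.

*Step 2: compare $(\hat\Theta,\hat\Gamma)$ with $(\tilde\Theta,\Gamma_0)$.* We have $\langle\hat\Theta,BC_XB'\rangle\ge c\|B\|_X^2$. So (1), (3) and (4) turn $\operatorname{pl}(\hat\Theta,\hat\Gamma)\le\operatorname{pl}(\tilde\Theta,\Gamma_0)$ into
$$
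c\|D\|_F^2+c\|B\|_X^2\le2\langle\tilde\Theta U,B\rangle+2\langle D,UB'\rangle+Q(\Gamma_0)-Q(\hat\Gamma).
$$
Put $Z=\|D\|_F^2+\|B\|_X^2+\epsilon\|B\|_1$. The first term on the right is at most $2\kappa\epsilon\|B\|_1$, by Lemma 1(iii). The second is at most $\kappa(\sqrt{p/n}+4r)Z$, by Lemma 1(ii) and $\|D\|_F\le2r$. Applying (C2) to the rows of $B$ gives $\|B\|_F\le\tau(\sqrt Z+Z)$. With (2) and $\kappa\ge c$, we obtain
$$
cZ\le\kappa\big(\sqrt{p/n}+4r\big)Z+L\tau b\big(\sqrt Z+Z\big).
$$
Since $p/n$, $r$ and $b$ tend to zero, $Z=O(b^2)$. Therefore
$$
\|B\|_F+\|B\|_X=O(b),\qquad \epsilon\|B\|_1=O(b^2).
$$

*Step 3: compare $(\hat\Theta,\hat\Gamma)$ with $(\tilde\Theta,\hat\Gamma)$.* Now (3) and (4) give $c\|D\|_F^2\le\langle D,S-S_{\hat\Gamma}\rangle$. By (1), Lemma 1(ii) and Step 2,
$$
c\|D\|_F\le\|S_{\hat\Gamma}-S\|_F\le\|B\|_X^2+2\|UB'\|_F=O\big(b\sqrt{p/n}+b^2\big).
$$
As $\sqrt{p/n}\le a$ for large $n$, Step 1 gives $\|\hat\Theta-\Theta_0\|_F=O(a+b^2)$.

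All implied constants are nonrandom, and both errors are $o(r)$. Thus $(\hat\Theta,\hat\Gamma)$ lies in the interior of the constraint set and is a local minimizer of $\operatorname{pl}$. ∎

By Step 1, $\tilde\Theta$ is also interior. By convexity it is the unconstrained graphical Lasso estimate referred to in Section 5.

*Proof of Remark 1.* Use Lemma 1 with $H=\Theta_0$. The only change is in Step 2, where now
$$
\langle\tilde\Theta U,B\rangle=\langle\Theta_0U,B\rangle+\langle\Delta,UB'\rangle\le\kappa\epsilon\|B\|_1+O(a)\big(\sqrt{p/n}\,\sqrt Z+Z\big).
$$
This gives $\sqrt Z=O(b+a\sqrt{p/n})$, and the rest follows as before. ∎

### A.3. Proof of Theorem 2

At any local minimizer, with $B=\hat\Gamma-\Gamma_0$, varying one parameter at a time gives
$$
(\hat\Theta^{-1}-S_{\hat\Gamma})_{ij}\in\rho_{ij}\,\partial|\hat\theta_{ij}|,\qquad
2\{\hat\Theta(U-BC_X)\}_{ij}\in\lambda_{ij}\,\partial|\hat\gamma_{ij}| \tag{5}
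$$
for all finite weights. Here $\partial|t|=\{\operatorname{sgn}t\}$ for $t\ne0$, and $\partial|0|=[-1,1]$. On the event of Lemma 1 with $H=\Theta_0$, the hypotheses and (1) give
$$
\begin{aligned}
\|\hat\Theta^{-1}-S_{\hat\Gamma}\|_\infty
&\le\|\hat\Theta^{-1}-\Sigma_0\|+\|\Sigma_0-S\|_\infty+2\eta\|E\|/\sqrt n+\eta^2=O(\delta+\eta),\\
\|\hat\Theta(U-BC_X)\|_\infty
&\le\|\Theta_0U\|_\infty+\big(\eta\|E\|+\|\hat\Theta\|\,\|XB'\|\big)\max_j\|Xe_j\|/n=O(\epsilon+\eta).
\end{aligned}
$$
The constants depend only on $\tau$. For large $M'$, a nonzero entry outside $J$ or $K$ would contradict (5). ∎

### A.4. Proof of Proposition 1

*Model 1.* Suppose such a sequence exists. Put $R=U-B$, so that $S_{\hat\Gamma}=S-UU'+RR'$, and let $v=m^{-1/2}(e_1+\cdots+e_m)$. With probability tending to one, the first $m$ rows of $\hat\Gamma$ are positive. Then (5) gives $\|R'\hat\Theta v\|=\lambda\sqrt k/2$, where $k=mq$. Since $\|R\|\le\|E\|/\sqrt n+\|B\|=O_P(1)$,
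$$
\|R'v\|^2=k\lambda^2/4+O_P(a).
$$
Also by (5), $|v'(\hat\Theta^{-1}-S_{\hat\Gamma})v|\le m\rho=O(a)$, so $v'S_{\hat\Gamma}v=1+O_P(a)$. Finally, $v'Sv=1+O_P(n^{-1/2})$ and $\mathbb E\|U'v\|^2=q/n=o(b^2)$. Together these give
$$
k\lambda^2/4=O_P(a)+o_P(b^2).
$$
This is impossible, because $k\lambda^2\asymp b^2\asymp n^{-0.05}\log n$ while $a\asymp n^{-0.15}\sqrt{\log n}$.

*Model 2.* The entries of $U$ are independent $\mathcal N(0,1/n)$ variables. The number $N$ of them with $|U_{ij}|>\epsilon$ is binomial with mean of order $\{pq/\log(pq)\}^{1/2}$, so $N\to\infty$ in probability. Since $a\sqrt p\to0$, Lemma 1(ii) gives
$$
\|(\hat\Theta-I)U\|_\infty\le\|\hat\Theta-I\|\max_j\|Ue_j\|=o_P(\epsilon).
$$
By (5), $\|\hat\Theta(U-B)\|_\infty\le\epsilon/2$. Hence, with probability tending to one, at least $N$ entries of $\hat\Theta B$ exceed $\epsilon/4$ in absolute value. The claim follows from $b=\epsilon$ and $\|\hat\Theta\|=O_P(1)$.

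*Model 3.* Let $z=(0.6,0.6,-1,0,\ldots,0)'$, so that the first two entries of $C_Xz$ are zero. If $\hat\Gamma$ vanishes outside $K$, then $BC_Xz=0$. With probability tending to one $\hat\gamma_{11}$ and $\hat\gamma_{12}$ are positive. On the intersection of these two events, (5) forces
$$
2e_1'\hat\Theta Uz\ge0.6\lambda+0.6\lambda-\lambda=0.2\lambda .
$$
But $Uz\sim\mathcal N(0,n^{-1}z'C_Xz\,I)$, so the left-hand side is $O_P(n^{-1/2}+a\sqrt{p/n})=o_P(\lambda)$. The probability of this inequality therefore tends to zero. ∎
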